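# Schrijver's algorithm for minimizing submodular functions takes Θ(n⁵) iterations in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schrijver's combinatorial algorithm minimizes a submodular function on $n$ elements in at most $n^6$ iterations, and Vygen improved this bound to $O(n^5)$. We show that the exponent 5 is best possible. We construct a submodular function, a numbering of its ground set, and an initial order for which every execution takes $\Omega(n^5)$ iterations, however the remaining ties are broken and however the convex combinations are reduced. The function is a weighted coverage function minus a modular function.

## 1. Introduction

The first combinatorial, strongly polynomial-time algorithms for minimizing a submodular function on $V=\{1,\dots,n\}$ are due to Schrijver [10] and to Iwata, Fleischer, and Fujishige [7]. Schrijver bounded the number of iterations of his algorithm by $n^6$. Fleischer and Iwata [6] saved a factor $n$ with a push-relabel variant. Vygen [11] then proved that the original algorithm itself stops after $O(n^5)$ iterations.

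We show that this bound cannot be lowered. We use functions of the form

(1) $$f(U):=\sum_{E\in\mathcal E,\ E\cap U\neq\emptyset}w(E)-\sum_{v\in U}h(v),$$

where $\mathcal E$ is a family of subsets of $V$ with positive weights $w(E)$, and $h\in\mathbb Q^V$. Such functions are submodular, and can be minimized by one maximum flow computation (Rhys [9]). Our result is:

(2) for each $m\ge2$ there exist a function of the form (1) on $n=16m+17$ elements and an initial order such that every execution of Schrijver's algorithm from that order has more than $m^5/2$ iterations.

The family consists of $O(n^2)$ sets of size at most 4, and all numbers are rationals of $O(n\log n)$ bits. With Vygen's theorem, (2) determines the worst-case number of iterations as $\Theta(n^5)$.

Once started, the algorithm leaves three choices open: which of several longest intervals to treat, which element to move in a degenerate step, and how to carry out the Carathéodory reduction. The bound holds for all of them. So no rule for these choices, however expensive, improves the exponent. The numbering of $V$ and the initial order, which are arbitrary in [10], are part of our instance.

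We know of no earlier nontrivial lower bound specific to this algorithm. The general bounds for submodular function minimization are far smaller: $\Omega(n)$ greedy vectors (Chakrabarty, Lee, Sidford, and Wong [3]), and $\Omega(n\log n)$ function values for deterministic algorithms (Chakrabarty, Graur, Jiang, and Sidford [2]). Faster algorithms are known, among them the combinatorial algorithm of Orlin [8] and the cutting plane method of Ene and Nguyen [5].

The closest precedents are the tight examples for maximum flow algorithms of Zadeh [12] and of Cheriyan and Maheshwari [4]. From Zadeh we borrow the idea of using one dense part of the instance at $\Theta(n)$ successive distances. This accounts for $n^3$ iterations. For the other factor $n^2$, each pair of elements selected must be far apart in $\Theta(n)$ orders at once. No single order can have more than $n^3$ iterations in its history (see the Notes at the end). So new orders must be produced continually, in such a way that no reduction can discard them. We achieve this by letting their coefficients grow geometrically.

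## 2. Preliminaries

We recall the algorithm of [10]. For a total order $\prec$ on $V$, let $b^\prec(v)$ be the increase of $f$ when $v$ is added to the set of its predecessors. The algorithm maintains a convex combination $x=\sum_i\lambda_ib^{\prec_i}$ with all $\lambda_i>0$, starting with a single order. We call the $\prec_i$ the *current orders*. The *mass* of a collection of current orders is the sum of their coefficients.

Let $P$ and $N$ be the sets of elements where $x$ is positive and negative, respectively. Draw an arc from $u$ to $v$ if $u$ precedes $v$ in some current order. The *level* $d(v)$ is the distance from $P$ to $v$ in this graph. As long as some element of $N$ has finite level, the following iteration is made.

(3) (i) The *target* $t$ is the element of $N$ of finite level with $(d(t),t)$ lexicographically largest. The *pivot* $s$ is the largest element of level $d(t)-1$ that precedes $t$ in some current order. Choose a current order $\prec$ in which $(s,t]_\prec:=\{u\mid s\prec u\preceq t\}$ is longest.

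(ii) For $u\in(s,t]_\prec$, let $\prec^{s,u}$ arise by moving $u$ directly in front of $s$. If $b^{\prec^{s,u}}=b^\prec$ for some $u$, replace $\prec$ by one such order (a *degenerate* step). Otherwise, some convex combination of the $b^{\prec^{s,u}}$ equals $b^\prec+\delta(\chi^t-\chi^s)$ with $\delta>0$, where $\chi^v$ denotes a unit vector. Substitute it for $b^\prec$. If this would make $x(t)$ positive, substitute only in part, so that $x(t)$ becomes 0.

(iii) Delete the terms with coefficient 0, and rewrite $x$ as a convex combination of at most $n$ of the remaining vectors.

We allow any rewriting in (iii). From [10] we use that the algorithm terminates and that levels never decrease. An iteration can decrease $x$ only in $s$ and increase it only in $t$.

A *run* of $t$ is a maximal sequence of consecutive iterations with target $t$. Each current order has a *history* of steps leading to it from the initial order; if it arises twice, we keep either history. It is a *successor* of every order in that history.

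**Keys.** The *key* of $v$ is $(d(v),-v)$, and keys are compared lexicographically. So the pivot has the smallest key among the predecessors of $t$ in all current orders. Let $\mu_\prec(v)$ be the smallest key of any $u\preceq v$. Then

(4) $\mu_\prec(v)$ does not decrease in the course of a history.

Indeed, keys do not decrease. In $\prec^{s,u}$, only the elements $v$ with $s\preceq v\prec u$ get a new predecessor, namely $u$, and its key exceeds that of $s$. This shows (4). (Vygen [11] uses a similar monotonicity for the union of the current orders.)

We say that $v$ has *passed* $u$ if $\mu_\prec(v)$ exceeds the key of $u$ in every current order. By (4), this remains so while $d(u)$ is unchanged. We call $v$ *settled* in $\prec$ if $\mu_\prec(v)$ is the key of $v$ itself. From (4) and the choice of $s$ we have:

(5) (a) The target has passed all elements with smaller key than the pivot. During a run, the key of the pivot does not decrease.

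(b) The pivot is settled in each order in which it precedes $t$. No element of $(s,t]_\prec$ is settled in $\prec$, has smaller key than $s$, or has passed an element with key at least that of $s$.

(c) While its level is unchanged, a settled element stays settled in all successors. Its set of predecessors changes only when it is the pivot, and then gains one element.

**Owners.** Now let $f$ have the form (1). The *owner* of $E\in\mathcal E$ in $\prec$ is the first element of $E$. So $b^\prec(v)+h(v)$ is the total weight owned by $v$. We call the average $x(v)+h(v)$ the *load* of $v$.

Let $H_\prec$ be the acyclic graph with an arc from the owner of each set to every other element of that set. (It generates the partial order that Bixby, Cunningham, and Topkis [1] associate with $b^\prec$.) The words *parent*, *child*, and *ancestor* refer to $H_\prec$. A *route* is a directed path in $H_\prec$ from the pivot to the target.

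In going from $\prec$ to $\prec^{s,u}$, the element $u$ *takes* the sets containing it whose owner $v$ satisfies $s\preceq v\prec u$. No other set changes owner. So a step is degenerate if and only if some $u\in(s,t]_\prec$ has no such parent $v$. We then call $u$ *free*. Moreover:

(6) in an order that gets a positive coefficient in (3)(ii), $u$ takes a set from $v$ only if the arc $(v,u)$ lies on a route in $H_\prec$.

To see this, we may assume that no element is free. Then every element of $(s,t]_\prec$ can be reached from $s$. If $u\ne t$ and $\prec^{s,u}$ has a positive coefficient, then the gain of $u$ must be cancelled. Hence $\prec^{s,u'}$ has a positive coefficient for some child $u'$ of $u$. Repeating this gives a path from $u$ to $t$, proving (6).

## 3. The function

Let $m\ge2$, $\ell:=2m+3$, and $M:=10\ell$. The ground set consists of:

- the *core* $C:=G\cup T\cup S$, where $G=\{g_1,\dots,g_m\}$, $T=\{t_1,\dots,t_m\}$, and $S=\{s_1,\dots,s_m\}$;
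- a copy $C'=\{v'\mid v\in C\}$ of the core;
- the *layers* $L_j:=\{z_j,a_j,y_j,u_j,c_j\}$ for $j=1,\dots,\ell$;
- two further elements $q$ and $y_0$.

So $n=16m+17$. We put $c_0:=q$, and call $q$ and all $z_j,a_j,u_j,c_j$ *fixed*. We number the elements so that

(7) $$\begin{aligned}&g_1>\dots>g_m>t_1>\dots>t_m>z_\ell>\dots>z_1>s_1>\dots>s_m\\&>a_\ell>y_\ell>u_\ell>c_\ell>\dots>a_1>y_1>u_1>c_1>q>g_1'>\dots>s_m'>y_0,\end{aligned}$$

with $C'$ numbered like $C$. The initial order is

(8) $$q,\ L_\ell,\dots,L_1,\ g_1,g_1',\dots,g_m,g_m',\ t_1,t_1',\dots,t_m,t_m',\ s_1,s_1',\dots,s_m,s_m',\ y_0,$$

each layer being listed as $z_j,a_j,y_j,u_j,c_j$.

Call $j$ *busy* if $j$ is odd and $3\le j\le\ell-2$. There are $m$ busy indices. Let $A_j:=C$ if $j$ is even, and $A_j:=T\cup S$ if $j$ is odd. Put $\pi_0:=0$ and, for $r=1,\dots,m$,

(9) $$\pi_r:=(m+2)^{r-m-2},\qquad p_r:=\pi_r-\pi_{r-1},\qquad \sigma_r:=\tfrac12-(m+1)\pi_r.$$

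The sets of $\mathcal E$ not containing $q$ are:

- $\{g_{i-1},g_i\}$ of weight 1, for $i=2,\dots,m$;
- $K_r:=\{g_m,t_r\}$ of weight $p_r/\sigma_r$, for $r=1,\dots,m$;
- $\{z_j,u_j\}$ of weight 1, for $j$ busy;
- $\{v,v'\}$ of weight $3M$, for $v\in C$.

The first two kinds form a tree on $G\cup T$, and we call them *tree sets*. As $\sigma_r>\frac14$, the $K_r$ have total weight less than 1.

The remaining sets are obtained by adding $q$ to each set in the following table, where $1\le j<\ell$.

| rank | set | range | weight |
|---|---|---|---|
| $0$ | $\{v\}$ | $v\in C$ | $1$ |
| $j$ | the *links* $\{c_{j-1},c_j\}$, $\{c_{j-1},u_j\}$, $\{c_{j-1},y_j\}$, $\{c_{j-1},a_j,z_j\}$ | | $2$ each |
| $j$ | $R_j:=\{y_{j-1},y_j\}$ | | $\rho_j$ |
| $j$ | $B_{j,v}:=\{c_{j-1},y_j,v\}$ | $v\in A_{j+1}$ | $\beta_{j,v}$ |
| $j$ | $B_{j,v}:=\{c_{j-1},c_j,v\}$ | $j$ even, $v\in G$ | $6$ |
| $j$ | $J_{j,r}:=\{c_{j-1},a_j,t_r\}$ | $j$ busy, $1\le r\le m$ | $2$ |
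| $j$ | $I_j:=\{c_{j-1},u_j,g_1\}$ | $j$ busy | $1$ |
| $j$ | $\{a_{j-1},a_j,z_j\}$ | $j$ busy | $2\pi_m$ |
| $j$ | $\{a_{j-1},a_j\}$ | $j$ busy | $2m$ |
| $\ell$ | the *links* $\{c_{\ell-1},c_\ell,v\}$ | $v\in L_\ell\setminus\{c_\ell\}$ | $2$ each |

A *toll* of $v\in C$ is a set from the table that contains $v$ but no $y_j$. Let $\tau_j(v)$ be the total weight of the tolls of $v$ of rank at most $j$. So $\tau_j(v)\le4\ell$. With $\rho_\ell:=0$, define

(10) $$\beta_{j,v}:=2\bigl(M-\tau_j(v)-\varepsilon_{j,v}\bigr),\qquad \rho_j:=\rho_{j+1}+2+\sum_{v\in A_{j+1}}\beta_{j,v}.$$

Here $\varepsilon_{j,t_r}:=p_r$ and $\varepsilon_{j,g_1}:=-\frac12$ if $j$ is busy, and $\varepsilon_{j,v}:=0$ in all other cases. Every $B_{j,v}$ has weight at least 6.

Finally we define $h$:

- For $v\in C$, $h(v)$ is $M$ plus the weight of the tree sets that $v$ owns in (8), and $h(v'):=3M$.
- For $v=c_\ell$, and for $v\in\{a_j,y_j,u_j,c_j\}$ with $1\le j<\ell$, $h(v)$ is half the total weight of the sets containing both $v$ and $q$. In particular, $h(y_j)=\rho_j$.
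- $h(q):=-1$, $h(y_0):=\rho_1$, and $h(z_j):=1$ for $j$ busy. All other values are 0.

The plan is as follows. The algorithm first places layer $L_j$ at level $j$. The core then climbs through these levels, being made negative again at each level by one of the $y_j$. At a busy level, each $t_r$ creates $m+1$ new orders along the path $z_j,u_j,g_1,\dots,g_m,t_r$. In each of them, a final part of this path must then be moved past all of $S$, one element at a time.

## 4. Building the levels

Initially $P=\{q\}\cup C$, with $x(v)=2M$ for $v\in C$. The element $q$ stays in $P$ throughout. The set $N$ consists of $c_\ell$, the $a_j,y_j,u_j,c_j$ with $1\le j<\ell$, the elements of $C'$, and $y_0$. Each of these has level 1 until it becomes the target, so they are treated in decreasing order. For the targets in the layers, the pivot is $q$.

The first target is $c_\ell$. No element is free, and the only route is the arc $(q,c_\ell)$. So half of the initial order is replaced by the order with $c_\ell$ in front of $q$. We call this order and its successors *side $\ell$*, and the other order and its successors *side $\ell-1$*. Indices of sides are taken modulo 2. In this section each side consists of one order, and step (3)(iii) can change nothing.

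We show for $j=\ell-1,\dots,1$:

(11) in its run, each of $a_j,y_j,u_j,c_j$ moves in front of $q$ on side $j$ only, and takes there all its sets that contain $q$.

Call an element of a layer *released* on a side if $q$ owns no set containing it. Assume that (11) holds for the higher layers. The elements behind $q$ are still in their initial relative order.

On side $j+1$, all elements of higher layers that are behind $q$ are released. If there are any, the first of them is free. So an interval $(q,t]$ on that side without free elements lies in $L_j$, and has length at most 5.

On side $j$, the five elements of $L_{j+1}$ are children of $q$ through their links, until $c_j$ moves. So there $(q,t]$ has length at least 6. By (3)(i), the first nondegenerate step of the run is therefore made on side $j$. By then the released elements in $(q,t]$ have been moved in front of $q$. This includes $z_j$ if $t\ne a_j$. So the only route is the arc $(q,t)$, and $t$ takes all its sets containing $q$. As the side has mass $\frac12$, $x(t)$ becomes 0.

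After $c_j$ has moved, $L_{j+1}$ is released on side $j$. This proves (11).

Accordingly, we define the *original owner* of a set of rank $j\ge1$. On side $j$ it is its element in $L_j\setminus\{z_j\}$, or $c_\ell$ if $j=\ell$. On side $j-1$ it is its element in $L_{j-1}$, or $q$ if $j=1$.

Next, for each $v\in C$ in decreasing order, there is a run of $v'$ followed by a run of $v$. The pivot of $v'$ is $v$, its immediate predecessor. In two iterations $v'$ takes $\{v,v'\}$ on both sides, and $x(v)$ drops from $2M$ via $M/2$ to $-M$. Then $v$ is the target, with pivot $q$. After the free elements have moved, $v$ takes $\{q,v\}$ on both sides and $B_{1,v}$ on side 0. By (10), this makes $x(v)=0$.

Now $P=\{q\}$, and the two orders are

$$\begin{aligned}\text{side 1:}\quad&\dots,\ L_5,\ L_6,\ L_3,\ L_4,\ L_1,\ (L_2\cup C\cup C'),\ q,\ y_0,\\ \text{side 0:}\quad&\dots,\ L_4,\ L_5,\ L_2,\ (L_3\cup C\cup C'),\ q,\ L_1,\ y_0,\end{aligned}$$

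with some order inside each group. So $L_j$ has level $j$, and $C\cup C'$ has level 2.

The next target is $y_0$. It passes $q$, taking $R_1$ on side 0, and reaches level 2. On side 1 its only ancestor is $y_1$. So its run ends when it takes $R_1$ from $y_1$. Then $y_1$ becomes the target.

## 5. The stages

We show that for $j=2,\dots,\ell-2$ the algorithm goes through a *stage $j$*, in which the successive targets are

$$\begin{aligned}&g_1,\dots,g_m,\ t_1,\dots,t_m,\ s_1,\dots,s_m,\ y_j&&\text{if $j$ is even,}\\&t_1,\dots,t_m,\ z_j,\ s_1,\dots,s_m,\ a_j,\ y_j&&\text{if $j$ is odd.}\end{aligned}$$

Stage 1 is the run of $y_1$. We follow the algorithm until $y_{\ell-2}$ becomes the target. In stage $j$ we call the elements of $C'\cup\{y_0,\dots,y_{j-1}\}$ *old*.

We claim that the following holds when $y_j$ becomes the target.

(12) (a) Apart from $y_j$ and possibly $c_j$, all elements of $N$ are fixed and have level less than $j$.

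(b) All non-fixed elements other than $y_j$ have level at least $j+1$. If $j$ is even, $G$ has level at least $j+2$.

(c) Each set containing an old element is owned by an old element. Each $v\in A_{j+1}$ owns $B_{j,v}$ on side $j-1$. Each $v\in C$ owns its tolls of rank at most $j$, except that $u_j$ may own $I_j$ on side $j$.

(d) If $j$ is even, the tree sets have the same owners as in (8), and on side $j$ each $g\in G$ owns its sets of rank $j+1$.

(e) Where (c) and (d) do not say otherwise, the sets of rank greater than $j$ and the sets containing $y_j$ have their original owners. So do the links of any rank $i$ on side $i-1$.

For $j=1$ this was shown in Section 4. All assertions of the present section are proved together, by induction on the number of iterations.

In each run we shall identify the last pivot and the possible routes. It will turn out that no old element and no element of $L_\ell$ is a pivot or a target. It will also turn out that elements outside the core take sets in only three ways:

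- $y_j$ takes sets in its run;
- $z_j$ and $a_j$ take sets from $a_{j-1}$ in their runs;
- $z_i$ and $u_i$ take sets on side $i$, along the arcs $(a_i,z_i)$ and $(z_i,u_i)$.

We first derive some consequences of these two facts. Each side keeps mass $\frac12$, since $x(c_\ell)=0$, while $b^\prec(c_\ell)$ is $4$ on one side and $-4$ on the other. Next:

(13) the fixed elements of $L_i$ have level $i$, and so has $y_i$ before its run. A fixed pivot in $L_i$ precedes the target only on side $i$.

Indeed, on side $i-1$ these elements remain children of $c_{i-1}$, which cannot precede an element of level $i+1$.

(14) Old elements lie on no route. On side $i$, none of $a_i,y_i,c_i$ is an inner vertex of a route, and each of $a_i,c_i$ is settled in every order in which it has lost a set.

Old elements have only old ancestors, which gives the first assertion. On side $i$, each of $a_i,y_i,c_i$ has no parent until it loses a set. By (6), it loses its first set as the pivot. From then on it is settled as long as its level is $i$, and hence is not an inner vertex, by (5). The level of $y_i$ changes only when it is the target or old. This shows (14).

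(15) Consider the part of a route up to some core element. Its arcs inside the core come from tree sets. If it starts in the core, it stays there. Otherwise it enters the core once, either by its first arc or, on side $i$ with $i$ busy, by beginning with $z_i,u_i,g_1$ or $a_i,z_i,u_i,g_1$.

To see this, trace the route backwards. A parent of a core element that lies on the route but outside the core is an original owner. By (14) it is the pivot, unless it is $u_i$ owning $I_i$ on side $i$. In that case the route can be traced back further only through $z_i$ and $a_i$.

We now go through the runs.

**The run of $y_j$.** Assume (12), with $j\le\ell-3$. On side $j$ the only parent of $y_j$ is the old element $y_{j-1}$, so no set changes owner there. In particular, each $v\in A_{j+1}$ remains a child of $c_j$ through $B_{j+1,v}$, and has level $j+1$.

On side $j-1$, the other parents of $y_j$ are $c_{j-1}$, the elements of $A_{j+1}$, and $y_{j+1}$. Of these, $y_{j+1}$ has the largest key. By (10), $x(y_j)=0$ exactly when $y_j$ owns all its sets except $R_j$. By (14), it can take $R_{j+1}$ only when $y_{j+1}$ is the pivot, and by then it has passed $c_{j-1}$ and $A_{j+1}$. Elements that become negative in the meantime have smaller level than $y_j$. So the run continues until $x(y_j)=0$, and its last pivot $y_{j+1}$ becomes negative.

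Consider a route with more than one arc. Its last inner vertex $v$ belongs to $A_{j+1}$. The pivot has level at least $j$, as it precedes $v$. So it has level $j+1$, by (13). As its key is smaller than that of $v$, either it is in the core, or it is $z_{j+1}$ and $v\in S$. The latter is excluded by (15). So the route lies in $G\cup T\cup\{y_j\}$.

If $j$ is odd, tree sets may thus change owner. If $j$ is even, all routes are single arcs, since $G$ has level at least $j+2$ and $T$ has no children in the core.

At the end of the run, each $v\in A_{j+1}$ owns only tree sets and tolls of rank at most $j$. So its load is at most $\tau_j(v)+2<M$, and $v\in N$.

**The order of the targets.** Now consider stage $j\ge2$. At its start, the negative elements of level at least $j$ are those of $A_j\cup\{y_j\}$, and they have level $j$. Only fixed elements have level less than $j$. For $v\in C$ we have, until the run of $y_j$:

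(16) if $v$ owns $B_{j,v}$ throughout side $j-1$, then $d(v)\ge j+1$; otherwise $d(v)=j$.

In the first case, $v$ precedes $c_{j-1}$ on side $j-1$, where $c_{j-1}$ is settled by (14). Since $c_{j-1}$ has the largest key of level $j-1$, no element of that level precedes $v$ there. On side $j$, the elements of level $j-1$ follow $c_{j-2}$, and hence follow $v$. In the second case, $c_{j-1}$ precedes $v$ in some order. This shows (16).

An element $v\in A_j$ that is waiting for its run keeps level $j$. Otherwise, by (16), its load would be at least $\tau_{j-1}(v)+3$. But its load was at most $\tau_{j-1}(v)+2$, and it cannot increase before $v$ is the target. (The exception in (12)(c) concerns only $g_1$, which does not wait.)

So, by (7), the targets come in the order listed, each until its coordinate of $x$ is 0. Here we use that the only further elements of level $j$ to become negative are $c_j$ if $j$ is even, and $z_j$ and $a_j$ if $j$ is odd. This is seen in the runs below.

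**The run of $g_i$ ($j$ even).** We show that its last pivot is $c_j$, and that $g_i$ passes $c_j$. Assume this for $g_1,\dots,g_{i-1}$. By (5)(b), these elements lie on no route while the key of the pivot is at most that of $c_j$.

By (15), the routes from pivots of level $j-1$ or in the core have all their inner vertices in $G\cup T\cup\{z_{j-1},u_{j-1}\}$. If the pivot is in $L_j$, the waiting elements of $G\cup T$ have smaller key than the pivot. So the only such route is the arc $(c_j,g_i)$ on side $j$.

Hence $g_i$ can own at most the following: its tolls of rank at most $j$, the tree sets it owns in (8), and, on side $j$, its sets of rank $j+1$. By (10), owning all of these gives load exactly $h(g_i)$. It does own all of them once it has passed $c_j$.

Conversely, it can take $B_{j,g_i}$ on side $j$ only when $c_j$ is the pivot. When it owns that set in all orders, it has therefore passed $c_j$. So the run ends as claimed. After the run of $g_m$, (12)(d) holds.

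**The runs of $S$, and of $T$ for $j$ even.** Let $v$ be the target. All of $G$ has level at least $j+1$, and so precedes every pivot of level $j-1$. Hence the only route is the arc $(c_{j-1},v)$, along which $v$ takes $B_{j,v}$ on side $j-1$. Moreover, $v$ owns its tolls of rank at most $j$, and no tree set. By (10), its load reaches $M$ exactly when it owns $B_{j,v}$ throughout that side. Then $d(v)\ge j+1$, by (16).

**The runs of $T$ ($j$ odd).** Write $g_0:=u_j$. At the start of the stage, for every order on side $j$ and every $r$, the graph $H_\prec$ contains the path

(17) $$z_j,\ g_0,\ g_1,\ \dots,\ g_m,\ t_r.$$

Each of its arcs comes from a single set. We call an order on side $j$ *cut at $i$* if the arc entering $g_i$ has been reversed, for $0\le i\le m$.

We show that the run of $t_r$ has last pivot $a_j$, and that at its end $t_r$ owns $J_{j,r}$ in all orders. Assume this for $t_1,\dots,t_{r-1}$.

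As in the previous case, $t_r$ first takes $B_{j,t_r}$ and $J_{j,r}$ from $c_{j-1}$ on side $j-1$. It then has level $j+1$ and, by (10), load $M-1-p_r$. As $w(K_r)<1$, the run cannot end before $a_j$ is the pivot. The pivots in between belong to $T$, $\{z_j\}$, and $S$, in this order.

The waiting elements of $T\cup S$ have no children in the core. A route from $a_j$ cannot use $z_j$, which has smaller key. So by (15), the only routes are the path (17) and the arc $(a_j,t_r)$, both on side $j$.

A step along (17) reverses one of its arcs in each new order. So each order is cut in at most one place. Once an order is cut, the sets on the paths (17) keep their owners in its successors for the remaining runs of $T$.

Let $\gamma_i$ be the mass of the orders cut at $i$, and let $\kappa_k$ be the mass of the orders in which $t_k$ owns $K_k$. None of $g_0,\dots,g_m$ has been a pivot or a target in this stage. Hence

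(18) $$0=x(g_i)=\gamma_i-\gamma_{i+1}\quad(0\le i<m),\qquad 0=x(g_m)=\gamma_m-\sum_{k\le r}\frac{p_k}{\sigma_k}\kappa_k.$$

So all $\gamma_i$ have the same value $\gamma$. For $k<r$, the equation $x(t_k)=0$ gives $\kappa_k=\sigma_k$.

Once $t_r$ has passed $z_j$, it owns $K_r$ precisely in the uncut orders of side $j$. Therefore

$$\kappa_r=\tfrac12-(m+1)\gamma\qquad\text{and}\qquad\gamma=\pi_{r-1}+\frac{p_r}{\sigma_r}\kappa_r.$$

These two equations have a unique solution. By (9), it is

(19) $$\gamma=\pi_r,\qquad\kappa_r=\sigma_r.$$

This was derived from $x$ and from the possible owners alone. So it holds for the rest of the run, whatever reductions are made.

The load of $t_r$ is now $M-1$. It reaches $M$ exactly when $t_r$ has taken $J_{j,r}$ from $a_j$ throughout side $j$, as required. After the run of $t_m$ we have $x(z_j)=-\pi_m$ and $x(a_j)=-m$.

**The runs of $z_j$ and $a_j$ ($j$ odd).** Their pivots have level $j-1$, so only side $j-1$ is affected. There the parents of $z_j$ are $a_{j-1}$ and $c_{j-1}$. By (14), neither is an inner vertex, and $a_{j-1}$ has the smaller key. So $z_j$ takes $\{q,a_{j-1},a_j,z_j\}$ from $a_{j-1}$, and the run ends exactly when it has done so throughout the side.

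In the same way, $a_j$ takes $\{q,a_{j-1},a_j\}$. Its additional parents lie on no route: $z_j$ precedes the settled element $a_{j-1}$, and $T$ has level at least $j+1$.

**Completing the induction.** After these runs $y_j$ is the target. The changes of owner found above give (12)(a), (c), (d), and (e).

By (16), the core has level at least $j+1$. So have the old elements, since each of them precedes some core element in all orders. Hence every element of level at most $j$ has key at most that of $c_j$. If $j$ is even, $G$ has passed $c_j$, and so has level at least $j+2$. This gives (12)(b).

Finally, in every run the old elements and $L_\ell$ have larger key than the last pivot, so they are never pivots. Elements outside the core took sets only in the three ways listed. This completes the induction.

## 6. Number of iterations

Let $j$ be busy. We first show:

(20) during the runs of $T$ in stage $j$, each $s_k$ is settled in every order on side $j$.

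In the run of $y_{j-1}$ all routes are single arcs, as $j-1$ is even. So $s_k$ remains a parent of $y_{j-1}$ throughout side $j$ until it first becomes the pivot. At that moment it is settled in all these orders, by (5)(b). Its level remains $j$ until its own run in stage $j$. So (5)(c) gives (20). In particular, $s_k$ precedes $z_j$, which has smaller key.

Next we show:

(21) at the end of the run of $t_r$ there is, for each $i=0,\dots,m$, a current order that was cut at $i$ during this run.

By (19), the orders cut at $i$ have mass $\pi_r>0$. This settles the case $r=1$. If $r\ge2$, then $t_{r-1}$ does not own $K_{r-1}$ in any order that was cut in an earlier run. So all those orders together have mass at most

$$\tfrac12-\kappa_{r-1}=(m+1)\pi_{r-1}<\pi_r.$$

This proves (21).

Take an order as in (21), and follow its history. Just before the cut it contained the path (17), so each $s_k$ preceded $g_i,\dots,g_m,t_r$. At the end of the run these $m-i+2$ elements still form a directed path, and $t_r$ has passed $S$. So they all precede each $s_k$.

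By (20) and (5)(c), the history therefore contains, after the cut, at least $m-i+2$ iterations with pivot $s_k$, for each $k=1,\dots,m$. Different values of $i$ give different iterations, since an order is cut in only one place. So the run of $t_r$ has at least

$$m\sum_{i=0}^m(m-i+2)>\frac{m^3}{2}$$

iterations. There are $m$ choices for $r$ and $m$ busy stages. This proves (2).

For other values of $n$, add elements that belong to no set and have $h=0$, at the front of the initial order. They cannot be reached from $P$ and never move.

**Notes.** In $\Omega(n^5)$ of the iterations counted, the interval $(s,t]$ has at least $m/4$ elements. So an implementation that computes the vectors $b^{\prec^{s,u}}$ afresh in each iteration makes $\Omega(n^7)$ oracle calls on our instance.

By (5)(c), an element is the pivot fewer than $n$ times at each of its levels in any one history. So a history has fewer than $n^3$ iterations. Hence any example with $\Omega(n^5)$ iterations must, like ours, create many orders that are later discarded or merged.

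The iterations we count are all degenerate. We do not know whether $\Omega(n^5)$ nondegenerate iterations can occur. Our bound also does not cover variants that move several free elements in one step, or the push-relabel algorithm of [6].
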